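# Sharp Selection Thresholds for Sample Splitting with Bounded Scores under θ-Dependence and Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for the mean of a bounded score that is chosen by an arbitrary rule on the first half of a time series and evaluated on the second half. For independent data, the size of the class searched does not affect validity. We show that under $\theta$-dependence and strong mixing it does, and we locate the thresholds.

Suppose that the dependence coefficients are $O(r^{-a})$ with $a>1$; stationarity is not assumed. For $\ell_1$-bounded combinations of $n^\gamma$ scores, Lipschitz in the $\theta$-dependent case, the critical exponent is $\gamma=a-1/2$ under $\theta$-dependence and $\gamma=2a$ under strong mixing. For a Hölder ball on $[0,1]^d$, the critical smoothness is $(d+2)/(4a)$ and $d/(4a+2)$, respectively. For smaller classes, splitting without a buffer is valid uniformly over selection rules. If the means are also constant and the variance is nondegenerate, block multiplier bootstrap intervals have the correct asymptotic coverage. For larger classes, there are arrays with stationary rows for which the normalized error diverges, a buffer of length $o(n)$ does not help, and no honest interval has root-$n$ length. The critical values themselves are not decided.

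Under geometric decay, a buffer of length $\ell=o(n)$ accommodates $p$ scores when $\log p=o(\ell+\sqrt n)$, and this order is sharp.

## 1. Introduction

Sample splitting is attractive because it asks nothing of the selection rule. With independent observations, the analyst may search any class on one half of the data and still obtain honest intervals from the other half [19].

Lunde [16] carried this method over to non-stationary time series. He proved that splitting into two adjacent halves is asymptotically valid under $\beta$-mixing or $\tau$-dependence, and he developed a central limit theorem and a bootstrap under the weaker condition of $\theta$-dependence. His splitting theorems require the selected model to lie in a fixed finite set with probability tending to one. He left open the questions of growing dimension, honest coverage, and the value of a buffer between the halves.

This paper determines how large a class may be searched under $\theta$-dependence and under its classical counterpart, strong mixing. For bounded scores and coefficients of order $r^{-a}$ with $a>1$, the critical values are as follows.

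| Class searched | $\theta$-dependence | Strong mixing |
|---|---|---|
| $\ell_1$-ball spanned by $n^\gamma$ scores | $\gamma_*=a-\frac12$ (Lipschitz scores) | $\gamma_*=2a$ |
| Hölder ball of order $s$ on $[0,1]^d$ | $s_*=\frac{d+2}{4a}$ | $s_*=\frac{d}{4a+2}$ |

Splitting is valid for every selection rule when $\gamma<\gamma_*$ or $s>s_*$ (Theorems 1 and 2). It can fail completely when $\gamma>\gamma_*$ or $s<s_*$ (Theorem 4). In these polynomial regimes a buffer is unnecessary on one side of the threshold and insufficient on the other. Under geometric decay a buffer does help, and Theorem 5 gives the order of the gain.

The positive results do not come from a uniform central limit theorem. They cover classes for which no such theorem holds even with independent data, including Hölder balls with $s_*<s<d/2$. For linear combinations, the proof shows that selection can affect the limit only through conditional means. The variance is protected because the block covariances concentrate for all pairs of scores at once.

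### 1.1 Problem Setup

For each $n$, let $Y_1,\dots,Y_{2n}$ be random elements of a Polish metric space $(\mathcal Y,\varrho)$. The space and the law may change with $n$. Write $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$.

A *score* is a measurable function $f:\mathcal Y\to[-1,1]$, such as the loss of a fitted predictor or an influence function. Define
$$
\hat\mu_n(f)=\frac1n\sum_{t=n+1}^{2n}f(Y_t),\qquad \mu_n(f)=\mathbb E\hat\mu_n(f),
$$
$$
T_n(f)=\sqrt n\,\{\hat\mu_n(f)-\mu_n(f)\},\qquad \sigma_n^2(f)=\operatorname{Var}T_n(f).
$$
A *selection rule* is an $\mathcal F_n$-measurable random element $\hat f$ of a class $\mathcal C$ of scores. In $\mu_n(\hat f)$ and $\sigma_n(\hat f)$, the expectation is taken before $\hat f$ is substituted. Using a *buffer* of length $\ell$ means omitting the terms $t=n+1,\dots,n+\ell$ from the sums above.

Let $d_{BL}$ denote the bounded Lipschitz metric.

**Definition 1 (Validity over a Class).** Sample splitting is *valid over $\mathcal C$* for a family of arrays if, for every array in the family and every sequence of selection rules,
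$$
\mathbb E\,d_{BL}\Big(\mathcal L\big(T_n(\hat f)\mid\mathcal F_n\big),\ N\big(0,\sigma_n^2(\hat f)\big)\Big)\to0. \tag{1}
$$

Our families are defined row by row, so (1) is automatically uniform over arrays and rules. Applied to deterministic rules, it shows that the law of $T_n(f)$ approaches $N(0,\sigma_n^2(f))$ uniformly in $f$. Hence (1) implies validity in the sense of [16], where the comparison is with an independent copy of the inference half.

We consider two classes.

* The *dictionary class* is $\mathcal C_p=\{\sum_{j\le p}w_jf_j:\|w\|_1\le1\}$. The scores $f_1,\dots,f_p$ may depend on $n$. Whenever $\theta$-dependence is assumed, we require them to be $1$-Lipschitz.
* The *Hölder class* $\mathcal C^s$ is the unit ball of the Hölder space of order $s>0$ on $\mathcal Y=[0,1]^d$, with $d$ fixed.

Euclidean spaces carry the sup-norm metric. Constants $C$ do not depend on $n$, the array or the rule.

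### 1.2 Notions of Weak Dependence

For a function $g$ on $\mathcal Y^v$, let $\|g\|_L$ be its Lipschitz constant for the metric $\sum_i\varrho(y_i,y_i')$. This is the convention of [8].

**Definition 2 (Dependence Coefficients).** For $r\ge1$, let
$$
\theta(r)=\sup\ \frac1v\,\mathbb E\Big|\mathbb E\big[g(Y_{t_1},\dots,Y_{t_v})\mid\mathcal F_l\big]-\mathbb Eg(Y_{t_1},\dots,Y_{t_v})\Big|,
$$
where the supremum is over $l,v\ge1$, times $l+r\le t_1<\dots<t_v\le2n$, and $\|g\|_L\le1$. Let
$$
\alpha(r)=\max_l\ \alpha\big(\mathcal F_l,\sigma(Y_{l+r},\dots,Y_{2n})\big),
$$
where $\alpha(\mathcal A,\mathcal B)=\sup\{|P(B\cap B')-P(B)P(B')|:B\in\mathcal A,\ B'\in\mathcal B\}$.

Fix $A>0$ and $a>1$. Our two assumptions are:

* **(Θ)** $\theta(r)\le Ar^{-a}$ for all $n$ and $r$.
* **(S)** $\alpha(r)\le Ar^{-a}$ for all $n$ and $r$.

The symbols $\gamma_*$ and $s_*$ refer to the column of the table for the assumption in force.

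The coefficient $\tau(r)$ of [10] is obtained from $\theta(r)$ by moving the supremum over $g$ inside the outer expectation. Up to a constant, $\beta(r)$ is obtained from $\alpha(r)$ in the same way. A supremum inside the expectation allows the test function to be chosen by the past, so selection is then free.

To see this, delete $\ell=\lfloor n^{1/2-\xi}\rfloor$ observations, as in [16]. This changes $T_n$ by $o(1)$. For any rule, the expected $d_{BL}$-distance to the independent-copy law is then at most $2\beta(\ell)$, or $\sqrt n\,\tau(\ell)$ for $1$-Lipschitz scores. At rate $r^{-a}$, both bounds vanish for small $\xi>0$. Our thresholds therefore measure the cost of leaving the supremum outside.

### 1.3 Related Work in Post-Selection Inference

The closest earlier work is [16]. Later analyses of splitting and cross-fitting for time series use, among other assumptions, $\beta$-mixing with buffers [2] or finite-range dependence [1]. Zhang and Shao [23] use splitting for dimension reduction and handle growing dimension through a Gaussian approximation of the full vector.

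Another route is to control all models simultaneously. High-dimensional central limit theorems under strong mixing appear in [6]. Uniform central limit theorems for non-stationary arrays appear in [18] under $\beta$-mixing and in [21] under strong mixing. Simultaneous intervals must widen with the complexity of the class, whereas the intervals studied here do not. For a fixed score of a stationary sequence, (1) is a conditional central limit theorem in the sense of Dedecker and Merlevède [9].

It is classical that coupling under strong mixing deteriorates with the size of the state space; see Bradley [4] and Dehling [11]. We are not aware of earlier matching upper and lower thresholds for sample splitting under either of our assumptions.

Several proof devices are borrowed. The maximal inequality combines the first-passage iteration of Hoffmann-Jørgensen [15] with a random-subset test in the spirit of Broder's min-wise hashing [5]. Random signs are used to sum covariance bounds in Rio [20]. Our lower bounds use the Bessel inequality argument familiar from statistical query learning [3], and a simple case of the Fourier bound of Schramm and Steif [22].

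## 2. Main Results

### 2.1 General Tools

We begin with a maximal inequality in which the required dependence rate does not grow with the polynomial dimension. Its proof is in Appendix A.

**Proposition 1 (Maximal Inequality).** *Let $Z_1,\dots,Z_m$ be centered random vectors in $[-2,2]^p$, adapted to a filtration $(\mathcal G_t)$. Let $a>1$, and suppose that*
$$
\big|\operatorname{Cov}\big(Q,g(Z_{t_1},\dots,Z_{t_v})\big)\big|\le A'r^{-a}\,(1+v\|g\|_L) \tag{2}
$$
*whenever $Q$ is $\mathcal G_l$-measurable, $|Q|\le1$, $|g|\le1$ and $l+r\le t_1<\dots<t_v$. Put*
$$
O=\max_I\Big\|\sum_{t\in I}Z_t\Big\|_\infty,\qquad \eta=\frac{a-1}8,
$$
*where $I$ ranges over the subintervals of $\{1,\dots,m\}$. For all $\gamma,\delta>0$ there is $C=C(A',a,\gamma,\delta)$ such that, if $p\le m^\gamma$,*
$$
\mathbb E\big[O^2;\ O>m^{1/2+\delta}\big]\le Cm^{1-\eta},\qquad \mathbb EO^2\le Cm^{1+2\delta}.
$$

For a dictionary, set $X_t=(f_j(Y_t)-\mathbb Ef_j(Y_t))_{j\le p}$. Under either (Θ) or (S), these vectors satisfy (2) with $A'=4A$.

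Given a block length $b$, let $m=\lfloor n/b\rfloor$ and $B_l=(n+(l-1)b,\ n+lb]$. Define
$$
\check\sigma_b^2(f)=\frac1n\sum_{l=1}^m\Big(\sum_{t\in B_l}\{f(Y_t)-\mathbb Ef(Y_t)\}\Big)^2.
$$
The next lemma is proved in Appendix B.

**Lemma 1 (Uniform Consistency of Block Variances).** *Assume (Θ) or (S). Let $p\le n^\gamma$ for some $\gamma>0$, and let $b=\lfloor n^\zeta\rfloor$ with $0<\zeta<1$. Then*
$$
\sup_{f\in\mathcal C_p}\sigma_n^2(f)\le C,\qquad \mathbb E\sup_{f\in\mathcal C_p}\big|\check\sigma_b^2(f)-\sigma_n^2(f)\big|\to0.
$$

We also use two published results. The first is the Hilbert space covariance inequality of Dehling and Philipp [12], in the following form. If $V$ is a $\mathcal B$-measurable random vector with $\|V\|_2\le R$, then
$$
\mathbb E\big\|\mathbb E[V\mid\mathcal A]-\mathbb EV\big\|_2\le CR\,\alpha(\mathcal A,\mathcal B), \tag{3}
$$
where $C$ is universal. Here $\|\cdot\|_2$ is the Euclidean norm.

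The second is McLeish's theorem [17]. If a martingale difference array satisfies $\mathbb E\max_lD_l^2\to0$ and $\mathbb E|\sum_lD_l^2-\sigma^2|\to0$ for a constant $\sigma^2$, then $\sum_lD_l$ converges in law to $N(0,\sigma^2)$. A subsequence argument gives a uniform version. For $\sigma^2$ in a bounded set, the $d_{BL}$-distance to $N(0,\sigma^2)$ is small whenever these two expectations are small.

### 2.2 Sample Splitting Validity for a Growing Dictionary

**Theorem 1 (Dictionary Classes).** *Assume (Θ) with $1$-Lipschitz scores and $\gamma<a-1/2$, or assume (S) with $\gamma<2a$. If $p\le n^\gamma$, then sample splitting without a buffer is valid over $\mathcal C_p$.*

*Proof.* Let $w$ be the $\mathcal F_n$-measurable coefficient vector of $\hat f$. Fix a small $\xi>0$, and put
$$
\delta=\xi/4,\qquad b=\lfloor n^{1-\xi}\rfloor,\qquad h=\lfloor n^{1-3\xi}\rfloor,\qquad R=b^{1/2+\delta}.
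$$
Then $m=\lfloor n/b\rfloor\le2n^\xi$ and $R=o(\sqrt n)$. Write
$$
S_l=\sum_{t\in B_l}X_t,\qquad \mathcal G_l=\mathcal F_{n+lb},\qquad e_l=n^{-1/2}\big\|\mathbb E[S_l\mid\mathcal G_{l-1}]\big\|_\infty.
$$
By Proposition 1, the sum $S$ of the $X_t$ over any interval of length at most $b$ satisfies
$$
\mathbb E\big[\|S\|_\infty^2;\ \|S\|_\infty>R\big]\le Cb^{1-\eta}. \tag{4}
$$

*Step 1: conditional means.* We claim that
$$
\sum_{l\le m}\mathbb Ee_l\to0. \tag{5}
$$
Split $S_l=S_l'+S_l''$, where $S_l'$ contains the first $h$ terms. By Proposition 1, the vectors $S_l'$ contribute at most $Cn^{-1/2}mh^{1/2+\delta}\le Cn^{-\xi/4}$ to (5).

Under (Θ), summing over coordinates and times gives $\mathbb E\|\mathbb E[S_l''\mid\mathcal G_{l-1}]\|_\infty\le pbAh^{-a}$. The contribution to (5) is at most
$$
Cn^{\gamma+1/2-a+3a\xi}.
$$

Under (S), clip each coordinate of $S_l''$ to $[-R,R]$. The clipped vector has Euclidean norm at most $R\sqrt p$. Since $S_l''$ is centered, (3) and (4) give
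$$
\mathbb E\big\|\mathbb E[S_l''\mid\mathcal G_{l-1}]\big\|_\infty\le CR\sqrt p\,h^{-a}+Cb^{(1-\eta)/2}.
$$
The contribution to (5) is at most
$$
Cn^\xi\big(n^{\gamma/2-a+3a\xi}+b^{-\eta/2}\big).
$$
In both cases, (5) holds once $\xi$ is small enough.

We also need the squares of the $e_l$. We have $e_l\le R/\sqrt n+y_l$, where
$$
y_l=n^{-1/2}\,\mathbb E\big[\|S_l\|_\infty\mathbf 1\{\|S_l\|_\infty>R\}\mid\mathcal G_{l-1}\big].
$$
Either $e_l\le2R/\sqrt n$ or $e_l\le2y_l$, so $e_l^2\le2Rn^{-1/2}e_l+4y_l^2$. By (4) and (5),
$$
\sum_{l\le m}\mathbb Ee_l^2\to0. \tag{6}
$$

*Step 2: martingale approximation.* Set
$$
D_l=n^{-1/2}\,w^\top\big(S_l-\mathbb E[S_l\mid\mathcal G_{l-1}]\big).
$$
These are martingale differences, also conditionally on $\mathcal G_0=\mathcal F_n$. By (5), and by (4) for the incomplete last block,
$$
\mathbb E\Big|T_n(\hat f)-\sum_lD_l\Big|\to0.
$$
By (4) and (6),
$$
\mathbb E\max_lD_l^2\le\frac2n\big(R^2+Cmb^{1-\eta}\big)+2\sum_l\mathbb Ee_l^2\to0.
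$$
The triangle inequality gives $\big|(\sum_lD_l^2)^{1/2}-\check\sigma_b(\hat f)\big|\le(\sum_le_l^2)^{1/2}$. Together with (6) and Lemma 1, this yields
$$
\mathbb E\Big|\sum_lD_l^2-\sigma_n^2(\hat f)\Big|\to0.
$$
Given $\mathcal F_n$, the variance $\sigma_n^2(\hat f)$ is a bounded constant. The conditional versions of the last two expectations tend to zero in probability. The uniform form of McLeish's theorem, applied conditionally, gives (1). ∎

### 2.3 Linear Regression Coefficients

We now turn to the running example of [16]. Let $Y_t\in[-1,1]^q$, with the response in the first coordinate. Put
$$
\hat G=\frac1n\sum_{t=n+1}^{2n}Y_tY_t^\top,\qquad G=\mathbb E\hat G.
$$
For a set $J\subset\{2,\dots,q\}$ of covariates, the projection parameter and its estimator are $\beta_J=G_{JJ}^{-1}G_{J1}$ and $\hat\beta_J=\hat G_{JJ}^{-1}\hat G_{J1}$. For a unit vector $u$, let
$$
f_{J,u}(y)=u^\top G_{JJ}^{-1}y_J\,(y_1-y_J^\top\beta_J).
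$$

**Corollary 1 (Regression after Variable Selection).** *Assume (Θ) or (S), and let $q^2\le n^\gamma$ with $\gamma<\gamma_*$. Fix $k$, and suppose that the eigenvalues of $G_{JJ}$ are bounded away from zero, uniformly over $n$ and $|J|\le k$. For any $\mathcal F_n$-measurable pair $(J,u)$ with $|J|\le k$,*
$$
\mathbb E\,d_{BL}\Big(\mathcal L\big(\sqrt n\,u^\top(\hat\beta_J-\beta_J)\mid\mathcal F_n\big),\ N\big(0,\sigma_n^2(f_{J,u})\big)\Big)\to0.
$$

*Proof.* The functions $y_iy_j/2$ form a dictionary of at most $q^2$ scores, each $1$-Lipschitz. Every $f_{J,u}$ lies in a fixed multiple of its dictionary class. Proposition 1 gives $\max_{i,j}|\hat G_{ij}-G_{ij}|=O_P(n^{-1/2+\delta})$ for each $\delta>0$. Since
$$
\hat\beta_J-\beta_J=\hat G_{JJ}^{-1}\big(\hat G_{J1}-\hat G_{JJ}\beta_J\big)
$$
and the last factor is centered, we have
$$
\sqrt n\,u^\top(\hat\beta_J-\beta_J)=T_n(f_{J,u})+O_P(n^{-1/2+2\delta}),
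$$
uniformly in $(J,u)$. Take $\delta<1/4$ and apply Theorem 1. ∎

The condition on $q$ does not involve $k$. Thus, for any $a>1$, the number of candidate regressions can be an arbitrarily large power of $n$.

### 2.4 Sample Splitting Validity for Nonparametric Learners

The next theorem allows any learning algorithm whose output has a bounded Hölder norm.

**Theorem 2 (Hölder Classes).** *Let $\mathcal Y=[0,1]^d$. Assume (Θ) with $s>(d+2)/(4a)$, or assume (S) with $s>d/(4a+2)$. Then sample splitting without a buffer is valid over $\mathcal C^s$. Moreover, $\check\sigma_b(\hat f)-\sigma_n(\hat f)\to0$ in probability for $b=\lfloor n^\zeta\rfloor$ with $0<\zeta<1$.*

*Proof.* We use a sufficiently regular boundary-corrected wavelet basis [14, Section 4.3]. After rescaling, it provides maps $\psi_k:[0,1]^d\to\mathbb R^{M_k}$, for $k\ge0$, such that
$$
M_k\le C2^{kd},\qquad\|\psi_k(x)\|_1\le1,\qquad\|\psi_k(x)-\psi_k(y)\|_1\le C2^k\|x-y\|_\infty.
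$$
Each $f\in\mathcal C^s$ is a uniformly convergent sum $\sum_kf_{(k)}$, where $f_{(k)}=c_k(f)^\top\psi_k$ and $\|c_k(f)\|_\infty\le C2^{-ks}$.

Fix $k$, and write $M=M_k$ and $\Psi_t=\psi_k(Y_t)-\mathbb E\psi_k(Y_t)$. Define
$$
\Gamma_k=\max_{t<t'}\ \mathbb E\Big\|\mathbb E\Big[\sum_{t<i\le t'}\Psi_i\ \Big|\ \mathcal F_t\Big]\Big\|_1.
$$
The vector $c_k(\hat f)$ is $\mathcal F_t$-measurable for $t\ge n$. Let $I\subset(n,2n]$ be an interval. Expanding the square and conditioning on the earlier index gives
$$
\mathbb E\Big(\sum_{t\in I}c_k(\hat f)^\top\Psi_t\Big)^2\le C2^{-2ks}\,|I|\,(1+\Gamma_k). \tag{7}
$$

*Step 1: the bound on $\Gamma_k$ under (Θ).* Let $\epsilon$ be a vector of independent random signs. By the Cauchy–Schwarz and Khintchine inequalities, $\|z\|_1\le C\sqrt M\,\mathbb E_\epsilon|\epsilon^\top z|$ for $z\in\mathbb R^M$. Each function $\epsilon^\top\psi_k$ is $C2^k$-Lipschitz. Hence
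$$
\mathbb E\big\|\mathbb E[\Psi_{t+r}\mid\mathcal F_t]\big\|_1\le\min\big\{2,\ C2^{k(1+d/2)}r^{-a}\big\}.
$$
Summing over $r$ gives $\Gamma_k\le C2^{k(d+2)/(2a)}$.

*Step 2: the bound on $\Gamma_k$ under (S).* Group the lags $i-t$ into dyadic ranges $[L,2L)$. Let $V$ be the part of $\sum_{t<i\le t'}\Psi_i$ in one such range. Then $\|V\|_1\le2L$. By (3) and the summability of $\alpha$, we also have $\mathbb E\|V\|_2^2\le CL$.

Apply (3) to $V\mathbf 1\{\|V\|_2\le R\}$ and Chebyshev's inequality to the remainder. For every $R>0$,
$$
\mathbb E\big\|\mathbb E[V\mid\mathcal F_t]\big\|_1\le C\sqrt M\,RL^{-a}+CL^2/R^2.
$$
Let $H=M^{1/(2a+1)}$. If $L=Hx$ with $x\ge1$, choose $R=\sqrt H\,x^{(1+a)/2}$. The bound becomes
$$
CH\big(x^{(1-a)/2}+x^{1-a}\big).
$$
If $L<H$, use the bound $2L$. Summing over dyadic $L$ gives $\Gamma_k\le CH\le C2^{kd/(2a+1)}$.

*Step 3: conclusion.* In both cases $\Gamma_k\le C2^{2ks_*}$. Let $\hat f_{>K}=\sum_{k>K}\hat f_{(k)}$. By (7) and Minkowski's inequality, both $T_n(\hat f_{>K})$ and $\check\sigma_b(\hat f_{>K})$ have $L^2$ norm at most $C2^{-K(s-s_*)}$. Taking deterministic rules gives the same bound for $\sup_f\sigma_n(f_{>K})$.

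For fixed $K$, the function $\hat f-\hat f_{>K}$ lies in a fixed multiple of a dictionary class with finitely many $1$-Lipschitz scores. Theorem 1 and Lemma 1 apply to it. Since $\sigma_n$ and $\check\sigma_b$ are seminorms, letting $n\to\infty$ and then $K\to\infty$ proves both claims. ∎

### 2.5 Sample Splitting and the Bootstrap

Given the data, the Gaussian block multiplier statistic of [16] is centered normal with variance
$$
\hat\sigma_b^2(f)=\frac1n\sum_{l=1}^m\Big(\sum_{t\in B_l}\{f(Y_t)-\hat\mu_n(f)\}\Big)^2.
$$

**Theorem 3 (Honest Bootstrap Intervals).** *Assume the conditions of Theorem 1 or Theorem 2. Suppose that, for each $f$ in the class, $\mathbb Ef(Y_t)$ is constant over $t\in(n,2n]$. Let $b=\lfloor n^\zeta\rfloor$ with $0<\zeta<1$. If $P(\sigma_n(\hat f)\ge c)\to1$ for some $c>0$, then for $0<\varepsilon<1$,*
$$
P\Big(|\hat\mu_n(\hat f)-\mu_n(\hat f)|\le z_{1-\varepsilon/2}\,\hat\sigma_b(\hat f)/\sqrt n\Big)\to1-\varepsilon,
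$$
*where $z_{1-\varepsilon/2}$ is the standard normal quantile.*

*Proof.* Since the means are constant, the triangle inequality gives
$$
|\hat\sigma_b(\hat f)-\check\sigma_b(\hat f)|\le\sqrt{b/n}\,|T_n(\hat f)|=o_P(1).
$$
By Lemma 1 or Theorem 2, it follows that $\hat\sigma_b(\hat f)/\sigma_n(\hat f)\to1$ in probability. By (1), $T_n(\hat f)/\sigma_n(\hat f)$ is asymptotically standard normal. ∎

### 2.6 Sharpness of the Thresholds

All four lower bounds use one construction. The process passes through regimes, and each regime announces its label once, at its start. Later observations carry very little information about the label, so the dependence coefficients are small. A rule that has read the announcement can nevertheless choose a score whose mean is shifted.

**Theorem 4 (Failure beyond the Thresholds).** *Fix $A>0$, $a>1$, one of the assumptions (Θ) and (S), and a buffer length $\ell_n=o(n)$. Consider either a suitable dictionary of size $p=\lfloor n^\gamma\rfloor$ with $\gamma>\gamma_*$, or the class $\mathcal C^s$ with $0<s<s_*$. There are an array with strictly stationary rows satisfying the assumption, and a selection rule, with the following properties.*

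1. *With or without the buffer, $\sigma_n(\hat f)\le2$ for large $n$, and $T_n(\hat f)\to\infty$ in probability. In the dictionary case, the rule selects a single score $f_j$.*
2. *Let $I_n$ be intervals computed from all $2n$ observations. Suppose that they cover $\mu_n(\hat f)$ with asymptotic probability at least $1-\varepsilon$ under every array satisfying the assumption. Then, under the constructed array, their lengths satisfy*
$$
\liminf_nP\big(\sqrt n\,|I_n|>x\big)\ge1-2\varepsilon\qquad\text{for every }x>0.
$$

*Proof.* It suffices to construct the rows for large $n$. Put $\lambda=(\log n)^{1/4}$ and $\mu=\lambda/\sqrt n$.

*Step 1: the regime process.* Let $\mathcal W$ be a finite set of labels, and let $\operatorname{av}$ denote the uniform average over it. Suppose we have laws $P_w$, scores $f_w$ in the class, and distinct points $y_w$, indexed by $w\in\mathcal W$. Assume that $P_{w'}(\{y_w\})=0$ and $f_{w'}(y_w)=0$ for all $w,w'$, and that
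$$
P_wf_w=\mu,\qquad \max_w\ \operatorname{av}_{w'}(P_{w'}f_w)^2=o(1/n). \tag{8}
$$
For a function $g$ of $v$ observations, define
$$
\Delta(g)=\operatorname{av}_w\big|P_w^{\otimes v}g-\operatorname{av}_{w'}P_{w'}^{\otimes v}g\big|.
$$
Let $\Delta_\alpha$ be the supremum of $\Delta(g)$ over $v\le2n$ and $|g|\le1$. Let $\Delta_\theta$ be the supremum of $\Delta(g)/v$ over $v\le2n$ and $\|g\|_L\le1$.

Choose $K_n\to\infty$ with $K_n\le\log\log n$ and $K_n\ell_n/n\to0$. Start from a uniform label $W_0$. At each time $t$, independently, a *refresh* occurs with probability $K_n/n$.

* At a refresh, draw a new uniform label $W_t$ and set $Y_t=y_{W_t}$.
* Otherwise, keep $W_t=W_{t-1}$ and draw $Y_t$ from $P_{W_t}$.

This process is strictly stationary. We claim that, for all $r\ge1$,
$$
\alpha(r)\le\Delta_\alpha,\qquad\theta(r)\le\Delta_\theta. \tag{9}
$$
Indeed, the first refresh time after $l$ and all observations from that time onward are jointly independent of $(\mathcal F_l,W_l)$. Given all of these, the intervening observations are independent with law $P_{W_l}$. Fixing some arguments of $g$ increases neither its bound nor its Lipschitz constant. Jensen's inequality therefore gives (9).

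Since only lags $r\le2n$ occur, the assumption holds as soon as the relevant quantity in (9) is $o(n^{-a})$.

*Step 2: the selection rule.* Select $f_w$, where $y_w$ is the last announcement in the first half. If there is none, use a fixed label. With probability tending to one, $\hat f=f_{W_n}$.

Let $\mathcal H$ be generated by all refresh times and labels. Given $\mathcal H$, the rule is determined and the observations are independent. Thus $T_n(\hat f)-B_n$ has variance at most one, where $B_n=\mathbb E[T_n(\hat f)\mid\mathcal H]$. The same decomposition and (8) give $\max_w\sigma_n(f_w)\le1+o(1)$.

Let $L_n$ be the number of inference observations before the first refresh after time $n$. Then $K_nL_n/n$ converges to a standard exponential variable. Labels drawn after time $n$ are independent of $\hat f$. By (8), their contribution to $B_n$ and the contribution of the centering are $o(1)$ in $L^1$. For $\ell\in\{0,\ell_n\}$, we obtain
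$$
B_n=\frac{\lambda}{K_n}\cdot\frac{K_n(L_n-\ell)_+}{n}+o_P(1)\to\infty
$$
in probability. This proves part 1.

For part 2, take $\ell=0$. Conditionally on $\mathcal H$, the row is independent, so it satisfies the assumption. Its target is $\mu_n(\hat f)+B_n/\sqrt n$. Coverage along every array is the same as uniform coverage over rows. Hence $I_n$ contains both this point and $\mu_n(\hat f)$ with probability at least $1-2\varepsilon-o(1)$. This proves part 2.

It remains to supply the ingredients of Step 1.

*Step 3: dictionaries.* Take $\mathcal Y=[-1,1]^p\times[0,1]$ and $\mathcal W=\{1,\dots,p\}$. Let $f_w$ be the $w$th coordinate, and let $y_w=(0,w/p)$. Let $P_0$ be uniform on $[-1,1]^p\times\{0\}$, and let $P_w$ have density $1+3\mu f_w$ with respect to $P_0$. Then $P_{w'}f_w=\mu\mathbf 1\{w=w'\}$, so (8) holds.

Write $\mathbb E_0$ for expectation under $P_0^{\otimes v}$, and set
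$$
\Pi_{w,t}=\prod_{i\le t}(1+3\mu Y_{i,w}).
$$
Under $\mathbb E_0$, the variables $\Pi_{w,v}-1$ are centered and independent over $w$. Their variances are at most $(1+3\mu^2)^{2n}\le e^{6\lambda^2}$. For $|g|\le1$, Bessel's inequality gives
$$
\sum_w\big(P_w^{\otimes v}g-\mathbb E_0g\big)^2\le e^{6\lambda^2}.
$$
Hence $\Delta_\alpha\le2e^{3\lambda^2}p^{-1/2}=n^{-\gamma/2+o(1)}$. This is $o(n^{-a})$ when $\gamma>2a$.

Now let $\|g\|_L\le1$. Then $\sum_w|\partial_{t,w}g|\le1$ almost everywhere, for each $t$. Use the identity $\Pi_{w,v}-1=3\mu\sum_t\Pi_{w,t-1}Y_{t,w}$ and integrate by parts in $Y_{t,w}$:
$$
P_w^{\otimes v}g-\mathbb E_0g=\frac{3\mu}2\sum_{t\le v}\mathbb E_0\big[\Pi_{w,t-1}(1-Y_{t,w}^2)\,\partial_{t,w}g\big].
$$
Summing absolute values over $w$ gives
$$
\Delta_\theta\le\frac{3\mu}p\,\max_{t<2n}\mathbb E_0\max_w\Pi_{w,t}.
$$
For $k\ge1$, Hoeffding's lemma gives $\mathbb E_0\Pi_{w,t}^k\le e^{9k^2\lambda^2}$. Taking $k=\lambda$, we find
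$$
\mathbb E_0\max_w\Pi_{w,t}\le p^{1/\lambda}e^{9\lambda^3}=n^{o(1)}.
$$
Thus $\Delta_\theta\le n^{-1/2-\gamma+o(1)}$. This is $o(n^{-a})$ when $\gamma>a-1/2$.

*Step 4: Hölder classes.* Fix a smooth function $\phi$ with compact support in $(0,1)^d$, and points $x^\pm$ with $\phi(x^\pm)=\pm1$. For a small constant $c>0$, let
$$
k=\lfloor(c/\mu)^{1/s}\rfloor=n^{1/(2s)+o(1)}.
$$
Divide the cube into $M=k^d$ cells of side $1/k$, with lower corners $x_i$. For $w\in\mathcal W=\{-1,1\}^M$, define
$$
f_w(x)=\mu\sum_{i\le M}w_i\,\phi\big(k(x-x_i)\big).
$$
The bumps have disjoint supports and $\mu k^s\le c$, so $f_w\in\mathcal C^s$ if $c$ is small enough.

Let $P_w$ be uniform on the $M$ points $x_i+x^{w_i}/k$. Choose the points $y_w$ outside the supports of all the bumps. Then $P_{w'}f_w=\mu\,w^\top w'/M$. Its mean square over $w'$ is $\mu^2/M$, so (8) holds.

Write $F(w)=P_w^{\otimes v}g$. Suppose first that $\|g\|_L\le1$. Flipping $w_i$ moves only the observations in cell $i$, each by at most $1/k$. It therefore changes $F$ by at most $v/(kM)$. The Efron–Stein inequality gives
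$$
\Delta_\theta\le k^{-1-d/2}=n^{-(d+2)/(4s)+o(1)}.
$$
This is $o(n^{-a})$ when $s<(d+2)/(4a)$.

Now suppose that $|g|\le1$. Let $U$ be the sequence of visited cells, whose law does not depend on $w$. Then $F(w)=\mathbb E_Ug_U(w)$, where $|g_U|\le1$ and $g_U$ depends only on the signs of the visited cells. For a nonempty set $J$ of cells, the Walsh coefficient $\hat g_U(J)$ vanishes unless every cell of $J$ is visited. That event has probability at most $v/M$. By Cauchy–Schwarz,
$$
\hat F(J)^2\le\frac vM\,\mathbb E_U\,\hat g_U(J)^2.
$$
Parseval's identity gives $\operatorname{Var}F\le v/M$. Hence
$$
\Delta_\alpha\le\sqrt{2n/M}=n^{1/2-d/(4s)+o(1)}.
$$
This is $o(n^{-a})$ when $s<d/(4a+2)$. ∎

### 2.7 Geometric Decay and the Value of a Buffer

Under polynomial decay, a buffer does not move the critical exponents. Under geometric decay, it raises the admissible dimension once its length exceeds $\sqrt n$.

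**Theorem 5 (Buffer Length and Dimension).** *Fix $A,c>0$. Assume either that $\theta(r)\le Ae^{-cr}$ and the dictionary is $1$-Lipschitz, or that $\alpha(r)\le Ae^{-cr}$. Use a buffer of length $0\le\ell=o(n)$.*

1. *If $\log p=o(\ell+\sqrt n)$, then sample splitting is valid over $\mathcal C_p$.*
2. *If $\log p/(\ell+\sqrt n)\to\infty$, there are a dictionary, a rule and an array with strictly stationary rows, satisfying both assumptions, for which $\sigma_n(\hat f)\le C$ and $T_n(\hat f)\to\infty$ in probability.*

*Proof.* For part 1, choose $\ell'\ge\ell$ with $\ell'-\ell=o(\sqrt n)$ and $\log(np)=o(\ell')$. Enlarging the buffer to $\ell'$ changes $T_n$ by $o(1)$ uniformly, so we may use this larger buffer.

Fix an integer $k$, and expand $T_n(f)^k$ into at most $(np)^k$ products of the variables $X_{t,j}$. Each product is bounded and Lipschitz, with constants depending only on $k$. Therefore
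$$
\mathbb E\sup_{f\in\mathcal C_p}\Big|\mathbb E\big[T_n(f)^k\mid\mathcal F_n\big]-\mathbb ET_n(f)^k\Big|\le C_k(np)^ke^{-c\ell'}\to0. \tag{10}
$$

For deterministic $f\in\mathcal C_p$, the omitted terms contribute variance $O(\ell'/n)$. Theorem 1, applied to the one-element dictionary $\{f\}$, shows that the law of $T_n(f)$ approaches $N(0,\sigma_n^2(f))$ uniformly in $f$.

To bound its moments, we use [7, Proposition 4]. For bounded centered variables $\xi_t$ and $q\ge2$,
$$
\Big\|\sum_t\xi_t\Big\|_{L^q}^2\le2q\sum_t\max_{t'\ge t}\Big\|\xi_t\sum_{i=t}^{t'}\mathbb E[\xi_i\mid\xi_j,\ j\le t]\Big\|_{L^{q/2}}.
$$
For $\xi_t=f(Y_t)-\mathbb Ef(Y_t)$, the conditional expectations have $L^{q/2}$ norm at most $Ce^{-2c(i-t)/q}$. Thus every moment of $T_n(f)$ is uniformly bounded, and hence approaches the corresponding normal moment uniformly in $f$. By (10), the same holds in probability for the conditional moments of $T_n(\hat f)$. The variances are bounded, so the method of moments gives (1).

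For part 2, choose $L=\ell+\lceil\lambda_n\sqrt n\rceil$, where $\lambda_n\to\infty$ slowly enough that $L=o(\log p)$ and $L=o(n)$. Let $J_t$, $t\in\mathbb Z$, be independent uniform labels in $\{1,\dots,p\}$, and put $Y_{t,0}=J_t/p$. For $1\le j\le p$, set $Y_{t,j}=1$ if $j\in\{J_{t-1},\dots,J_{t-L}\}$. Otherwise, let $Y_{t,j}$ be an independent random sign. The dictionary consists of the coordinates $1,\dots,p$. This process is stationary, and both coefficients vanish for $r>L$.

Let $|g|\le1$ be a function of the observations after time $l$. Its conditional mean, given all labels and signs up to time $l$, depends only on the last $L$ labels. Consider one of these labels, and fix all other labels, past and future. Let $Q$ be the law of the future with the effect of this label removed.

If the label equals $j$, the future has a density with respect to $Q$ that depends only on column $j$ and has second moment at most $2^L$. These densities are independent under $Q$. By Bessel's inequality, the variance due to this label is at most $2^L/p$. The Jensen and Efron–Stein inequalities give
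$$
\mathbb E\big|\mathbb E[g\mid\mathcal F_l]-\mathbb Eg\big|\le\sqrt{L2^L/p}\le Ae^{-cL}
$$
for large $n$. This bounds $\alpha(r)$ for $r\le L$. It also bounds $\theta(r)$, because a $1$-Lipschitz function of $v$ observations lies within $v$ of a constant. In particular, the variances $\sigma_n^2$ are bounded.

Select coordinate $J_n$. Its observations at times $n+\ell+1,\dots,n+L$ all equal one, while each coordinate has mean at most $L/p=o(1)$. The observations after time $n+L$ are independent of $\mathcal F_n$ and contribute $O_P(1)$. Hence $T_n(\hat f)\ge(1-o(1))\lambda_n-O_P(1)$. ∎

## 3. Discussion

For a fixed bounded Lipschitz score, $\theta$-dependence and $\tau$-dependence at rate $r^{-a}$, $a>1$, lead to the same normal approximation. The same is true of strong mixing and $\beta$-mixing. Selection separates these conditions. An argument that assumes only $\theta$-dependence or strong mixing must restrict the class searched or the rule, and Theorems 1, 2 and 4 give the critical exponents for two basic classes.

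Several limitations remain. The scores are bounded, and we have not decided the cases $\gamma=\gamma_*$ and $s=s_*$. The condition in Corollary 1 is sufficient, but we do not claim that it is sharp for regression, whose dictionary has additional structure. The lower bounds concern worst-case pairs of a process and a rule, so they do not show that any particular method, such as the lasso, fails.

For dictionaries of polynomial size, the failure is also limited in magnitude. Proposition 1 gives $\sup_{f\in\mathcal C_p}|T_n(f)|=O_P(n^\delta)$ for every $\delta>0$, even when $\gamma>\gamma_*$. The exact length of the shortest honest interval in that regime remains open.

## Appendices

### A. Proof of the Maximal Inequality

Put $\kappa=(1+a)/2$ and $\nu=(a-1)/2$. Let $k_0$ be the smallest integer with $\kappa^{k_0}\ge2$, and let $\Lambda=5+2k_0$. Set $Z_t=0$ for $t>m$. For an integer interval $I$, define
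$$
O_j(I)=\max_{I'\subset I}\Big|\sum_{t\in I'}Z_{t,j}\Big|,
$$
where $I'$ ranges over subintervals. This quantity is monotone in $I$, subadditive over adjacent intervals, at most $2|I|$, and $1$-Lipschitz in the observations. Let
$$
N(x)=\#\{j:O_j([1,m])>x\},\qquad \pi(x)=\max_jP\big(O_j([1,m])>x\big).
$$

The key step shows that raising the threshold by a constant factor shrinks the number of exceedances. Its constants do not depend on $p$.

**Lemma A.1 (Contraction of Exceedance Counts).** *Under (2), for every integer $x\ge\sqrt m$ and every real $u>0$,*
$$
\mathbb E\big[N(\Lambda x);\ N(x)\le u\big]\le C\pi(x)\,\mathbb E[N(x)\wedge u]+Cu\,mx^{-2-\nu}, \tag{11}
$$
*where $C$ depends only on $A'$ and $a$.*

*Proof. Step 1: first passage.* For integers $c\ge1$, define the disjoint sets
$$
U_c=\big\{j:\ O_j([1,(c-1)x])\le x<O_j([1,cx])\big\}.
$$
Let $d_i=\lceil x^{\kappa^i}\rceil$. For $0\le i<k_0$, let
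$$
W_{c,i}=(cx+d_i,\ cx+d_{i+1}],\qquad V_{c,i}(y)=\{j:O_j(W_{c,i})>y\}.
$$
Since $d_0=x$ and $d_{k_0}\ge x^2\ge m$, these windows cover $(cx+x,m]$.

If $j\in U_c$, then $O_j([1,cx+x])\le5x$. If in addition $O_j([1,m])>\Lambda x$, some window satisfies $O_j(W_{c,i})>2x$. Therefore
$$
N(\Lambda x)\le\sum_{c\le m/x}\ \sum_{i<k_0}\big|U_c\cap V_{c,i}(2x)\big|. \tag{12}
$$

Let $U_c^*=U_c$ if $|U_1|+\dots+|U_c|\le u$, and let $U_c^*=\emptyset$ otherwise. This set is $\mathcal G_{cx}$-measurable, and $\sum_c|U_c^*|\le N(x)\wedge u$. On the event $\{N(x)\le u\}$, we have $U_c^*=U_c$ and $|V_{c,i}(y)|\le u$ for all $y\ge x$.

*Step 2: a Lipschitz test for overlap.* Let $\mathcal R$ and $\mathcal R'$ be independent random subsets of $\{1,\dots,p\}$, independent of the data. Each contains every index independently with probability $1-e^{-1/u}$. For a set $U$, put
$$
H(U)=\mathbf 1\{U\cap\mathcal R\ne\emptyset\}-\mathbf 1\{U\cap\mathcal R'\ne\emptyset\}.
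$$
Since $P(U\cap\mathcal R=\emptyset)=e^{-|U|/u}$, the average of $H(U)H(V)$ over $(\mathcal R,\mathcal R')$ is $2\Phi(U,V)$, where
$$
\Phi(U,V)=e^{-|U\cup V|/u}-e^{-(|U|+|V|)/u}.
$$
Factoring out either exponential shows that
$$
e^{-2}\,\frac{|U\cap V|}u\,\mathbf 1\{|U|\le u,\ |V|\le u\}\ \le\ \Phi(U,V)\ \le\ \frac{|U\cap V|}u. \tag{13}
$$

Fix $c$, $i$, $\mathcal R$ and $\mathcal R'$, and consider
$$
Q=H(U_c^*),\qquad g=\frac1x\int_x^{2x}H\big(V_{c,i}(y)\big)\,dy.
$$
Both are bounded by one. With $\chi(z)=\min\{1,(z/x-1)_+\}$ and an empty maximum read as zero,
$$
g=\chi\Big(\max_{j\in\mathcal R}O_j(W_{c,i})\Big)-\chi\Big(\max_{j\in\mathcal R'}O_j(W_{c,i})\Big).
$$
Thus $\|g\|_L\le2/x$, whatever the dimension. The function $g$ involves at most $d_{i+1}$ observations, all at lag at least $d_i$ from time $cx$. Since $x\le d_i\le d_{i+1}\le2d_i^\kappa$, condition (2) gives
$$
|\operatorname{Cov}(Q,g)|\le A'd_i^{-a}\Big(1+\frac{2d_{i+1}}x\Big)\le6A'x^{-1-\nu}.
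$$

Now average over $\mathcal R$ and $\mathcal R'$. If $\tilde V_{c,i}$ is computed from an independent copy of the data, then
$$
\frac1x\int_x^{2x}\mathbb E\Phi\big(U_c^*,V_{c,i}(y)\big)\,dy\le\frac1x\int_x^{2x}\mathbb E\Phi\big(U_c^*,\tilde V_{c,i}(y)\big)\,dy+3A'x^{-1-\nu}.
$$
By (13) and independence, the first term on the right is at most $\pi(x)\,\mathbb E|U_c^*|/u$. By (13) and Step 1, the left side is at least
$$
e^{-2}u^{-1}\,\mathbb E\big[|U_c\cap V_{c,i}(2x)|;\ N(x)\le u\big].
$$
Summing over $c$ and $i$ and using (12) proves (11). ∎

*Proof of Proposition 1.* By (2), the sum of one coordinate over an interval $I$ has variance at most $C|I|$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. Bounding the maximum at each length by the root sum of squares gives
$$
\pi(x)\le\rho(x):=Cm\log^2(2m)/x^2.
$$

Let $x\ge\sqrt m$ be an integer, and put $\omega(x)=mx^{-2-\nu}\le1$. Apply Lemma A.1 to each coordinate separately, with $p=u=1$. This gives $\pi(\Lambda x)\le C\pi(x)^2+C\omega(x)$. By induction, for every fixed $K$,
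$$
\pi(\Lambda^Kx)\le C_K\big\{\rho(x)^{2^K}+\omega(x)\big\}. \tag{14}
$$

Now return to the full vector. For $0\le i\le K$, set $x_i=\Lambda^{K+i}x$ and $u_i=p(2p)^{-i/K}$. Lemma A.1 and Markov's inequality give
$$
P\big(N(x_{i+1})>u_{i+1},\ N(x_i)\le u_i\big)\le C(2p)^{1/K}\big\{\pi(x_0)+\omega(x)\big\}.
$$
We have $N(x_0)\le p=u_0$ and $u_K=1/2$. Summing over $i<K$ and using (14), we obtain
$$
P\big(O>\Lambda^{2K}x\big)\le C_K\,p^{1/K}\big\{\rho(x)^{2^K}+\omega(x)\big\}.
$$

Choose $K$ so large that $\gamma/K\le\nu/4$ and $2^{K+1}\delta/(1+2\delta)\ge2+\nu$. For $y\ge m^{1/2+\delta}$, take $x=\lfloor y\Lambda^{-2K}\rfloor$. For large $m$, we have $x\ge\sqrt m$ and $\rho(x)\le Cx^{-2\delta/(1+2\delta)}$. Hence
$$
P(O>y)\le Cm^{1+\nu/4}y^{-2-\nu}\qquad\text{for }y\ge m^{1/2+\delta}.
$$
Integrating this tail gives
$$
\mathbb E\big[O^2;\ O>m^{1/2+\delta}\big]\le Cm^{1-\nu/4}=Cm^{1-\eta}.
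$$
Bounded values of $m$ are covered by $O\le2m$. The bound on $\mathbb EO^2$ follows. ∎

### B. Proof of Lemma 1

Let $\Sigma_n$ be the covariance matrix of $n^{-1/2}\sum_{t>n}X_t$, and let $S_l=\sum_{t\in B_l}X_t$. For a matrix, write $\|\cdot\|_{\max}$ for its largest absolute entry.

By (2), all covariances at lag $r\ge1$ are at most $Cr^{-a}$ in absolute value. Thus $\|\Sigma_n\|_{\max}\le C$, which proves the first claim. Since the coefficient vectors satisfy $\|w\|_1\le1$, the second claim will follow from
$$
\mathbb E\Big\|\frac1n\sum_{l\le m}S_lS_l^\top-\Sigma_n\Big\|_{\max}\to0. \tag{15}
$$

We first treat the mean, as in the blocking lemmas of [16]. At most $m\min(r,b)+b$ pairs $(t,t+r)$ in the inference half fail to lie in a common block. Therefore
$$
\Big\|\frac1n\sum_l\mathbb ES_lS_l^\top-\Sigma_n\Big\|_{\max}\le C\sum_{r\ge1}\min(r/b,1)\,r^{-a}+\frac{Cb}n\to0.
$$

For the fluctuations, let $R=b^{1/2+\delta}$, and let $\bar S_l$ be $S_l$ clipped coordinatewise to $[-R,R]$. Proposition 1 gives
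$$
\frac1n\sum_l\mathbb E\big\|S_lS_l^\top-\bar S_l\bar S_l^\top\big\|_{\max}\le Cb^{-\eta}\to0.
$$
Consider the centered vectors
$$
Z_l=R^{-2}\big(\bar S_l\bar S_l^\top-\mathbb E\bar S_l\bar S_l^\top\big)\in[-2,2]^{p^2},
$$
which are adapted to $(\mathcal F_{n+lb})_l$. Each is a $(2/R)$-Lipschitz function of the $b$ vectors $X_t$ in its block.

A function $g$ of $v$ of the $Z_l$, at block lag at least $r\ge2$, involves $vb$ observations at lag at least $rb/2$. The covariance in (2) is therefore at most
$$
4A(rb/2)^{-a}\big(1+2vb\|g\|_L/R\big)\le Cr^{-a}(1+v\|g\|_L).
$$
For $r=1$, it is at most one. Hence $(Z_l)$ satisfies (2).

Since $p^2$ is at most a fixed power of $m$, Proposition 1 applies again:
$$
\frac{R^2}n\,\mathbb E\Big\|\sum_{l\le m}Z_l\Big\|_{\max}\le Cb^{2\delta}m^{\delta-1/2}.
$$
This tends to zero for small $\delta$, which proves (15). ∎

## References

1. Balkus, S. V., Laith, H. and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.
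2. Ballinari, D. and Wehrli, A. (2024). Semiparametric inference for impulse response functions using double/debiased machine learning. arXiv:2411.10009.
3. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. 26th ACM Symposium on Theory of Computing*.
4. Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Math. J.* 30.
5. Broder, A. Z. (1997). On the resemblance and containment of documents. *Proc. Compression and Complexity of Sequences*.
6. Chang, J., Chen, X. and Wu, M. (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* 30.
7. Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. *Stochastic Process. Appl.* 106.
8. Dedecker, J., Doukhan, P., Lang, G., León, J. R., Louhichi, S. and Prieur, C. (2007). *Weak Dependence: With Examples and Applications*. Springer.
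9. Dedecker, J. and Merlevède, F. (2002). Necessary and sufficient conditions for the conditional central limit theorem. *Ann. Probab.* 30.
10. Dedecker, J. and Prieur, C. (2004). Coupling for τ-dependent sequences and applications. *J. Theoret. Probab.* 17.
11. Dehling, H. (1983). A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete* 62.
12. Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.
13. Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84.
14. Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.
15. Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52.
16. Lunde, R. (2019). Sample splitting and weak assumption inference for time series. arXiv preprint.
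17. McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
18. Palm, N. and Nagler, T. (2025). Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.
19. Rinaldo, A., Wasserman, L. and G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. *Ann. Statist.* 47.
20. Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.
21. Scholze, F. A. and Steland, A. (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.
22. Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171.
23. Zhang, Y. and Shao, X. (2026). Another look at bandwidth-free inference: a sample splitting approach. arXiv:2606.00864.
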